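# The smallest ReLU-networks for a translation equivariant function can all be aperiodic

Claude

*Autonomous unpublished manuscript*

## Abstract

Translation equivariance is usually encoded by giving every pixel the same weights. We investigate whether this is the most economical encoding, counting neurons per pixel in ReLU-networks with bounded receptive fields on the infinite grid. We construct a CNN whose function has smallest exact implementations, none of which is layerwise equivariant under any nonzero translation. Strided CNNs approach the optimum as the stride grows, but no depth or stride attains it. In general it is undecidable whether some stride does. For networks with skip connections, we also determine the worst-case cost of rewriting an equivariant network to be layerwise equivariant. It is the area of the receptive field for translations, and the order of the group for turning a flip or rotation equivariant CNN into a group equivariant CNN.

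## 1 Introduction

A network can be equivariant even though its layers are not. Bökman and Kahl [4] asked when such a network can be rewritten with equivariant layers of the same dimensions. They proved that this is possible for certain two-layer ReLU-networks and left the search for necessary and sufficient conditions open [4, Sec. 1.2, App. D].

In this paper we study the limits of rewriting for the symmetries of images. One might hope that a smallest network for a translation equivariant function can at least keep part of the symmetry, as a strided CNN does. This turns out to be false. We first determine exactly how many neurons are needed, at any depth, for a family of functions indexed by graphs. We then encode tilings of the plane in these functions, so that all networks of optimal density are aperiodic (Theorem 3.1). The result also holds in the layered model of [4] with fixed layer dimensions, and it makes rewriting as a strided CNN undecidable (Corollary 3.3).

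Next we ask how much larger a layerwise equivariant network may have to be. With skip connections allowed, the standard constructions are optimal including their constants. A $k\times k$ receptive field can cost a factor $k^2$ when passing to a CNN (Theorem 4.1). Horizontal flipping, the symmetry in the experiments of [4], can cost a factor 2 when passing from a CNN to a group equivariant CNN (GCNN) [7]. In fact, an exactly flip invariant CNN can solve a binary task on which all GCNNs with $2-\varepsilon$ times as many channels are within $\varepsilon$ of chance (Theorem 4.2).

### 1.1 Related work

**Layerwise equivariance.** Positive results are known for shallow networks [1, 4] and for identifiable parameters [22]. The closest negative result is by Chen et al. [5]. They give an invariant two-layer network with three neurons whose layerwise equivariant two-layer rewritings need six, and they show that doubling suffices for invariant two-layer networks. Our main lower bounds allow the rewritten network any depth. The examples in [4, App. C], which answer a question from [9], and the optimal low-rank predictors of [6] save resources by giving up exact equivariance. Our networks are equivariant on every input. Large costs of symmetry are known for circuits with large permutation groups [8], and periodic schemes are known to speed up sliding maxima [25]. We know of no earlier example in which the smallest networks for an equivariant function are necessarily aperiodic.

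**Lower bounds for ReLU-networks.** Our vertex cover gadget adapts the reduction to Ensemble Computation in [10]. Its analysis uses homogenization [13], the fact that $\max(0,x,y)$ needs two hidden layers [16], and ideas from [20, 21], where first layers are analysed through graphs and linearized by large inputs. Section 4 uses tent maps and region counting [15, 24], together with Curie's principle that symmetric inputs give symmetric features [23].

**Tilings.** Aperiodic tile sets are due to Berger [3]. Using them to obtain symmetric optimization problems without periodic optima is an idea from the theory of crystals [18].

### 1.2 Limitations

We count neurons rather than parameters, and we prove nothing about what SGD finds. Theorems 3.1 and 4.1 concern exact computation on the infinite grid. The gap in Theorem 3.1 tends to zero with the stride, which Theorem 4.1 shows to be unavoidable. The examples in Section 4 are deep, highly oscillatory and use skip connections.

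## 2 Layerwise equivariance on the pixel grid

Write $\sigma(y)=\max(0,y)$. A *network* is an acyclic collection of neurons. Each neuron is $\sigma$ applied to an affine function of finitely many inputs and earlier neurons. The outputs are affine functions of finitely many inputs and neurons, and are not counted as neurons. A network is *plain* if it consists of layers that each read only the preceding layer, as in [4].

An image is a map $x:\mathbb Z^2\to\mathbb R^m$. Symmetries of the grid act on input and output images by moving pixels. In a network on images, every neuron and output is placed at a pixel, with finitely many at each. The network has *range* $r$ if all ancestors of each neuron and output, inputs included, lie within $\ell_\infty$-distance $r$ of it. It is *local* if it has finite range. Its *density* is
$$\liminf_{n\to\infty}\frac{\#\{\text{neurons in }[-n,n]^2\}}{(2n+1)^2}.$$
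A *stride-$s$ CNN* is a local network whose neurons, weights and biases are $s\mathbb Z^2$-periodic. For $s=1$ this is a CNN, and the density is the number of hidden channels summed over all layers.

The representations compatible with $\sigma$ are scaled permutations [11], [4, Lemma 2.2]. We therefore call a network *layerwise equivariant* under a group $\Lambda$ if $\Lambda$ acts on its neurons so that their activations satisfy
$$z_{ga}(gx)=\lambda_{g,a}\,z_a(x)\qquad\text{for all }x,\tag{1}$$
with constants $\lambda_{g,a}>0$. For plain networks the action is required to preserve the layers.

We assume that a translation by $v$ moves the position of each neuron by $v$. This loses no generality for local networks. Indeed, we can absorb constant neurons into biases and move every other neuron to the lexicographically first pixel on which it depends. The range at most triples and the density does not increase.

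The following simple example shows how breaking the symmetry can save neurons.

**Example 2.1.** Let $F(x)_p=\max(0,x_p,x_{p+(1,0)})$. We have
$$\max(0,x_u,x_v)=\sigma(x_u)+\sigma(x_v-\sigma(x_u)),\tag{2}$$
which gives a CNN of density 2. Either pixel can play the role of $u$, so it suffices to compute $\sigma(x_u)$ in even columns. This gives a stride-2 CNN of density $3/2$.

Our lower bounds come from restricting the input.

**Lemma 2.2.** *Consider finitely many outputs of a network, and substitute $x=\iota(\xi)$, where $\iota$ is affine and $\xi\in D\subset\mathbb R^j$.*

1. *Suppose that the network has $N<\infty$ neurons, and that $d$ of its neurons or outputs are linearly independent modulo affine functions of $x$. If these $d$ functions become affine on $D$, then $N-d$ neurons suffice to compute the outputs on $D$.*
2. *Suppose that the network is layerwise equivariant under $\Lambda$ and that $\Lambda$ fixes every $\iota(\xi)$. Then it suffices to keep one neuron for each orbit that meets the ancestors of the outputs. A plain network remains plain.*

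*Proof.* In the first case, the restricted neurons span a space of dimension at most $N-d$ modulo affine functions. Go through them in order, and eliminate by substitution each one that is an affine combination of $\xi$ and earlier neurons on $D$. At most $N-d$ remain.

In the second case, (1) makes neurons in the same orbit proportional on $D$. Order the ancestors topologically and replace each by a multiple of the earliest one in its orbit. ∎

### 2.1 From neurons to vertex covers

For a simple graph $\Gamma=(V,E)$, define a function $F_\Gamma$ on $\mathbb R^V$ with one output for each vertex and each edge:
$$F_v(x)=\sigma(x_v+1),\qquad F_{uv}(x)=\max(0,x_u,x_v).$$
A vertex cover is a set of vertices meeting every edge, or equivalently the complement of an independent set. Let $\operatorname{vc}(\Gamma)$ be its smallest size.

Every cover $S$ gives a network $\mathcal N_S$ for $F_\Gamma$. Its first layer consists of $\sigma(x_v+1)$ for $v\in V$ and $\sigma(x_u)$ for $u\in S$. For each edge $uv$ we choose an endpoint $u\in S$ and add the neuron
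$$\sigma\big(\sigma(x_v+1)-1-\sigma(x_u)\big)=\sigma(x_v-\sigma(x_u)).$$
The outputs are read off using (2). Copying the first layer into the second makes the network plain. No other construction does better.

**Lemma 2.3.** *Let $\Gamma$ be finite.*

1. *The fewest neurons in a network of any depth computing all edge outputs is $|E|+\operatorname{vc}(\Gamma)$.*
2. *The fewest neurons in a network of any depth computing $F_\Gamma$ is $|V|+|E|+\operatorname{vc}(\Gamma)$.*
3. *The fewest first-layer neurons in a plain network with two hidden layers computing $F_\Gamma$ is $|V|+\operatorname{vc}(\Gamma)$.*

We give the proof in Appendix A.

## 3 The domino problem and its connection to optimal networks

A *tile set* $T$ is a finite set of unit squares with coloured sides. A *tiling* places a tile at each pixel, without rotation, so that touching sides have the same colour. It is *periodic* if some nonzero translation preserves it. We use the following known facts.

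- If $T$ has a periodic tiling, then it has an $s\mathbb Z^2$-periodic tiling for some $s$ (see [14, 19]).
- Some tile sets have tilings but no periodic ones. There is such a set with 11 tiles [14]. Robinson's set [19] is another, and its hierarchical construction gives a computable tiling.
- It is undecidable whether a given tile set has a periodic tiling [12].

**Theorem 3.1.** *Let $T$ be a set of $t$ tiles that has a tiling. From $T$ one can compute an integer $c$ and a plain CNN with two hidden layers and integer weights, whose function $F_T$ has the following properties.*

1. *The smallest density of a local network computing $F_T$, at any depth, is $c$.*
2. *The smallest first-layer density of a plain local network with two hidden layers computing $F_T$ is $2t-1$.*
3. *If $T$ has a periodic tiling, then strided CNNs attain both minima. Otherwise, no network attaining either minimum is layerwise equivariant under a nontrivial group of translations.*

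*Both minima are attained by networks of range 1 in which each layer has equally many neurons at every pixel.*

*Proof.* **Construction.** Let $\Gamma$ have vertex set $\mathbb Z^2\times T$, so that the input has $t$ channels. Join any two vertices at the same pixel. If $q$ is the right or upper neighbour of $p$, also join $(p,i)$ to $(q,j)$ whenever tiles $i$ and $j$ do not match in those positions, and place that edge at $p$. Let $e$ be the number of edges at each pixel. Put $F_T=F_\Gamma$ and $c=2t-1+e$.

An independent set has at most one vertex at each pixel. Those with exactly one at every pixel are precisely the tilings.

In forming $\mathcal N_S$, choose the lexicographically first endpoint when both are in $S$. The plain version of $\mathcal N_V$ is then the required CNN. If $S$ is the complement of a tiling, then $\mathcal N_S$ has $c$ neurons per pixel, and its plain version has $2t-1$ first-layer neurons per pixel. Both have range 1. They are strided CNNs if the tiling is $s\mathbb Z^2$-periodic.

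**Optimality.** We treat the two minima together. For the first, put $\kappa=c$ and count all neurons. For the second, put $\kappa=2t-1$ and count only the first layer.

Let a network of range $r$ compute $F_T$, and set all inputs outside an $n\times n$ square to zero. The subgraph induced on this square has $tn^2$ vertices and $en^2-O(n)$ edges, and every cover has at least $(t-1)n^2$ vertices. By Lemma 2.3, the surrounding square of side $n+2r$ contains at least $\kappa n^2-O(n)$ counted neurons. Their density is therefore at least $\kappa$.

**Symmetry forces a larger density.** Assume that $T$ has no periodic tiling and that the network is layerwise equivariant under translation by $v\ne0$. Put $w=3v=(a,b)$. After exchanging the axes or negating $v$ if necessary, $b>0$.

On $w$-periodic inputs the network computes $F_{\Gamma'}$, where $\Gamma'$ is the quotient of $\Gamma$ on the cylinder $\mathbb Z^2/\mathbb Zw$. A pixel and its four neighbours remain distinct in the cylinder. Hence $\Gamma'$ is simple and has $e$ edges at each pixel.

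Let $R_n$ be the part $[0,n)\times[0,b)$ of the cylinder, including the adjacencies that wrap around. There is an $\ell$ such that $R_\ell$ cannot be tiled. Otherwise every finite part of the cylinder could be tiled, and compactness would give a tiling with period $w$.

Let $n$ be a multiple of $\ell$. Since $R_n$ splits into $n/\ell$ translates of $R_\ell$, every independent set on $R_n$ misses at least $n/\ell$ pixels. The subgraph induced on $R_n$ thus has
$$tnb\text{ vertices},\qquad enb-O(1)\text{ edges},\qquad \operatorname{vc}\ge(t-1)nb+n/\ell .$$
Here the implied constants depend only on $T$, $w$ and $r$.

Restrict to $w$-periodic inputs that vanish outside $R_n+\mathbb Zw$. By Lemmas 2.2 and 2.3, the ancestors of the outputs in $R_n$ meet at least $\kappa nb+n/\ell-O(1)$ orbits of counted neurons under $\mathbb Zw$. Each of these orbits has a representative in the planar rectangle
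$$R'=[-r',n+r')\times[0,b),\qquad r'=r(1+|a|).$$
As $|R'|=nb+O(1)$, we can fix $n$ so large that $R'$ contains at least $\kappa|R'|+1$ counted neurons. The same argument, with the same $n$, applies to every translate of $R'$. Partitioning the plane into such translates gives density at least $\kappa+1/|R'|>\kappa$. ∎

The 11 tiles of [14] give a concrete negative answer to the rewriting question.

**Corollary 3.2.** *There is a translation equivariant plain local network with 11 input channels, two hidden layers and 21 first-layer neurons per pixel, such that no equivalent plain local network with these dimensions is layerwise equivariant under any nonzero translation. This holds whatever the width of the second hidden layer.*

We can also rule out any algorithmic criterion for when some stride suffices.

**Corollary 3.3.** *Given a CNN with integer weights and an integer $c$, it is undecidable whether some strided CNN of density at most $c$ computes the same function. This remains true if we are also given a program for the weights of an equivalent local network of optimal density $c$.*

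*Proof.* Given a tile set $T_1$, let $T$ be its union with Robinson's set, using disjoint colours. A fixed computable Robinson tiling supplies an optimal network for $F_T$. Every tiling by $T$ uses only one of the two sets, so $T$ has a periodic tiling if and only if $T_1$ does. Now apply Theorem 3.1 and [12]. ∎

## 4 The cost of rewriting networks to be layerwise equivariant

In this section we answer two quantitative questions.

- **(Q1)** How much can the density grow when a translation equivariant local network is rewritten as a CNN?
- **(Q2)** How much can it grow when a flip or rotation equivariant CNN is rewritten as a GCNN?

The same mechanism governs both. On a symmetric input, all neurons in an orbit of a layerwise equivariant network do the same work, whereas an unconstrained network can divide the work between them. The difficulty is to make that division exactly equivariant on all inputs. We do this by gating. For $g\ge0$, write
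$$[y]_g=\sigma(y+g)-\sigma(y-g)-g$$
for $y$ clipped to $[-g,g]$.

### 4.1 Translations

**Theorem 4.1.** *Let $r\ge1$ and $k=2r+1$.*

1. *If a network of range $r$ and finite density $\rho$ is translation equivariant, then for every $s$ there is an equivalent stride-$s$ CNN of density at most $(1+2r/s)^2\rho$.*
2. *For every $\varepsilon>0$ there is such a network, with skip connections and $\rho>0$, for which the following holds for all $s$. Every equivalent local network that is layerwise equivariant under $s\mathbb Z^2$ has density at least $(1-\varepsilon)(k/s)^2\rho$.*

*In particular, the worst-case factor for $s=1$ is $k^2$.*

For $s=1$, the upper bound is essentially the construction of Petersen and Voigtlaender [17].

*Proof.* Some square of side $s+2r$ contains at most $(s+2r)^2\rho$ neurons. Otherwise every such square would contain at least $\lfloor(s+2r)^2\rho\rfloor+1$, and the density would exceed $\rho$. Take the subnetwork computing the outputs in the central $s\times s$ square, and place a separate copy of it at every translate by $s\mathbb Z^2$. By equivariance these copies compute all outputs, which proves the first part.

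For the second part, let $\gamma:\mathbb R\to\mathbb R^2$ be 4-periodic and affine between integers, with values $(1,0),(0,1),(-1,0),(0,-1)$ at $0,1,2,3$. Since $\gamma$ is injective modulo 4, the rule
$$A(\gamma(y),\delta)=\gamma(y+\delta),\qquad |\delta|\le1,$$
defines a continuous piecewise affine map on a union of four rectangles in $\mathbb R^3$. By triangulation it extends to a continuous map on $\mathbb R^3$ with finitely many affine pieces. Every such map is computed by a finite network [2].

For a positive integer $M$, let $N_M$ be the fewest neurons needed to compute $\gamma$ on $[0,M]$. A network with $N$ neurons has at most $2^N$ affine pieces on a line, so $N_M\ge\log_2M$. For a one-channel image $x$, let $\bar x_p$ be $x_p$ clipped to $[0,M]$, and define
$$g_p=\sigma\Big(1-\sum_{\|d\|_\infty\le r}|\bar x_{p+d}-\bar x_p|\Big),\qquad F(x)_p=[\gamma(\bar x_p)]_{g_p},$$
where both coordinates are clipped. This function is translation equivariant.

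To compute it, we evaluate $\gamma(\bar x_q)$ only at pixels $q\in k\mathbb Z^2$. Each pixel $p$ has such a $q$ within distance $r$, and
$$F(x)_p=\big[A(\gamma(\bar x_q),\bar x_p-\bar x_q)\big]_{g_p}.$$
Indeed, if $g_p>0$ then $|\bar x_p-\bar x_q|<1$, and if $g_p=0$ then both sides vanish. We obtain a network of range $r$ and density $\rho=N_M/k^2+C_0$, with $C_0$ independent of $M$.

On the constant image with value $y\in[0,M]$, the output at every pixel is $\gamma(y)$. A network of density $\rho'$ that is layerwise equivariant under $s\mathbb Z^2$ has $s^2\rho'$ orbits, so Lemma 2.2 gives $s^2\rho'\ge N_M$. Taking $M$ large finishes the proof. ∎

The order $1/s$ of the excess in the upper bound cannot be improved in general either. For odd $s\ge3$, restrict Example 2.1 to $s\mathbb Z^2$-periodic inputs. The graph becomes $s$ disjoint cycles of length $s$, and Lemmas 2.2 and 2.3 show that stride $s$ requires density at least $3/2+1/(2s)$.

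### 4.2 Flips and rotations

Let $H$ be a subgroup of the eight symmetries of the grid that fix the origin. By a *GCNN* we mean any local network that is layerwise equivariant under $\mathbb Z^2\rtimes H$. This allows any depth, any kernel sizes, and any mixture of invariant, regular and other permutation channels. Each feature map counts as one channel.

An $H$-equivariant CNN with $C$ hidden channels can be rewritten as a GCNN with $|H|C$ hidden channels, by running its $|H|$ transformed copies and averaging their outputs. We show that this factor is optimal.

We identify $n\times n$ images under circular padding with $n\mathbb Z^2$-periodic images. A network with one output channel classifies such an image by the sign of its global average pooling, where $\operatorname{sign}0=1$.

**Theorem 4.2.** *For every $H$ and $0<\varepsilon<1$, there are an $n$, a $\mathbb Z^2\rtimes H$-invariant distribution of binary labelled $n\times n$ images with $n^2+1$ channels, and a CNN with skip connections and $C$ hidden channels, such that:*

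1. *The CNN is $H$-equivariant on all inputs and has accuracy 1.*
2. *Every GCNN with at most $(|H|-\varepsilon)C$ hidden channels has accuracy at most $1/2+\varepsilon$.*

The tent map $\Delta(y)=2y-4\sigma(y-\frac12)$ costs one neuron. Write $\Delta^N$ for its $N$th iterate, applied coordinatewise. We need the following lemma, which is proved in Appendix B.

**Lemma 4.3.** *For all $m\ge2$ and $\varepsilon>0$ there is a finite network $\psi:\mathbb R^m\to\mathbb R$ such that, for every $N\ge1$ and every network $f$ with at most $mN$ neurons,*
$$\Pr_{u\sim\mathrm{Unif}[0,1]^m}\big[\operatorname{sign}f(u)=\operatorname{sign}\psi(\Delta^Nu)\big]\le\tfrac12+\varepsilon .$$

*Proof of Theorem 4.2.* Choose an odd $n\ge3$ with
$$(|H|-\varepsilon)\big(1/|H|+1/n\big)<1.\tag{3}$$
Let $Q$ be the $n\times n$ square centred at the origin, put $m=n^2$, and take $\psi$ from Lemma 4.3.

**The CNN.** The input at pixel $p$ consists of a marker value $\mu_p$ and data values $u_{p,q}$ for $q\in Q$. Here $q$ only labels a channel, and $H$ does not act on it. Define
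$$g_p=\sigma\Big(\mu_p-\sum_{0<\|d\|_\infty<n}\sigma(\mu_{p+d})\Big),\qquad v_{p,q}=\min(\sigma(u_{p,q}),g_p),$$
$$F(x)_p=\Big[\psi\big((\Delta^Nv_{p,q})_{q\in Q}\big)\Big]_{g_p}.$$
The gate $g$ is equivariant and everything else is computed pixelwise, so $F$ is equivariant under $\mathbb Z^2\rtimes H$.

A direct implementation would iterate the tent map $m$ times at each pixel. We instead spread the $m$ values over neighbouring pixels, by forming the single channel
$$w_p=\sum_{q\in Q}v_{p-q,q}.$$
If $g_p>0$, then $\mu_p$ exceeds all other marker values at distance less than $n$. The gates and the values $v$ at those other pixels therefore vanish, and $w_{p+q}=v_{p,q}$ for every $q\in Q$. If $g_p=0$, clipping gives zero in any case. Thus for all inputs
$$F(x)_p=\Big[\psi\big((\Delta^Nw_{p+q})_{q\in Q}\big)\Big]_{g_p}.$$
This is a CNN with $C=N+C_0$ hidden channels, where $C_0$ is independent of $N$.

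**The data.** Draw $u\in[0,1]^m$ and $p_0\in Q$ uniformly and independently. Put marker 1 and data $u$ at the pixels $p_0+n\mathbb Z^2$, and zero elsewhere. The label is $\operatorname{sign}\psi(\Delta^Nu)$. This distribution is invariant. The CNN outputs $[\psi(\Delta^Nu)]_1$ at marked pixels and zero elsewhere, so its accuracy is 1.

**The lower bound.** Index the neurons of a GCNN with $C'$ channels by pairs $(p,j)$, with translations acting on $p$. Since we have an action of the semidirect product, each $h\in H$ acts by
$$(p,j)\mapsto(hp+b_{h,j},\ \pi_h(j))$$
for some offsets $b_{h,j}$ and a permutation $\pi_h$. For $h\ne I$, the matrix $h-I$ has an entry in $\{\pm1,\pm2\}$, which is invertible modulo $n$. Hence $h$ fixes at most $nC'$ of the $n^2C'$ neurons modulo $n\mathbb Z^2$. By Burnside's lemma, $\Lambda=n\mathbb Z^2\rtimes H$ has at most
$$mC'\big(1/|H|+1/n\big)$$
orbits. By (3), we can choose $N$ so large that this is at most $mN$ whenever $C'\le(|H|-\varepsilon)(N+C_0)$.

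For fixed $p_0$, all images in the distribution are fixed by one conjugate of $\Lambda$, which has equally many orbits. By Lemma 2.2, the pooled output is then a function of $u$ computed with at most $mN$ neurons. Lemma 4.3 bounds the accuracy for each $p_0$, and the theorem follows. ∎

## 5 Conclusions and future work

We found that the smallest local networks for a translation equivariant function may retain no translation symmetry at all, and that no algorithm can tell whether a strided CNN is among them. For networks with skip connections, we also found the exact worst-case factors for restoring translation symmetry and for restoring flips and rotations.

For aperiodic tile sets, the best stride-$s$ CNN exceeds the optimal density by at least $s^{-2}$, since its density is a multiple of $s^{-2}$. By Theorem 4.1 the excess is $O(s^{-1})$. It would be interesting to know which rates occur, and whether aperiodicity can also be forced for approximate computation.

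## A Proof of Lemma 2.3

The upper bounds follow from (2) and the networks $\mathcal N_S$. For the lower bounds we use the notation $f^\circ(x)=f(x)-f(-x)$. If $f$ is affine, or $\sigma$ of a linear function, then $f^\circ$ is linear. In contrast, for standard basis vectors $e_u,e_v$ and $\delta>0$,
$$F_{uv}^\circ(\delta e_u)=F_{uv}^\circ(\delta e_v)=F_{uv}^\circ(\delta e_u+\delta e_v)=\delta.\tag{4}$$

**Part 1.** We prove by induction on $|V|$ that the bound holds even for networks that compute the edge outputs only near the origin. There is nothing to prove if $E$ is empty. Otherwise, let such a network have $N$ neurons.

A neuron whose pre-activation is nonzero at the origin is locally equal either to zero or to its pre-activation. Eliminate all such neurons by substitution. The remaining pre-activations and the outputs vanish at the origin, so all biases are now zero. The network is therefore positively homogeneous, and it computes the edge outputs on all of $\mathbb R^V$.

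Discard neurons that vanish identically. Some neuron remains, since the edge outputs are not affine. The first one has the form $\sigma(L(x))$ for a nonzero linear form $L$. Choose a vertex $u$ whose coefficient in $L$ is nonzero.

We claim that $\sigma(L)$ and the functions $F_{uv}$, for neighbours $v$ of $u$, are linearly independent modulo affine functions. Suppose that $f=\alpha\sigma(L)+\sum_v\beta_vF_{uv}$ is affine. Then $f^\circ$ is linear, so for each neighbour $v$,
$$0=f^\circ(e_u+e_v)-f^\circ(e_u)-f^\circ(e_v)=-\beta_v.$$
The last equality uses (4) and the fact that $F_{uv'}$ does not depend on $x_v$ when $v'\ne v$. Thus all $\beta_v$ vanish, and then so does $\alpha$.

Now fix $x_u$ at a large positive constant and let the other coordinates range over $(-1,1)$. The sign of $L$ is constant there and every $F_{uv}$ is constant. By Lemma 2.2, $N-\deg(u)-1$ neurons suffice to compute the edge outputs of $\Gamma-u$ near the origin. The induction hypothesis gives
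$$N-\deg(u)-1\ge|E|-\deg(u)+\operatorname{vc}(\Gamma-u).$$
Since $\operatorname{vc}(\Gamma)\le\operatorname{vc}(\Gamma-u)+1$, we get $N\ge|E|+\operatorname{vc}(\Gamma)$.

**Part 2.** The vertex outputs are linearly independent modulo affine functions, and they are affine on $(-1,1)^V$. Lemma 2.2 removes $|V|$ neurons on this cube, and the bound just proved applies to what remains.

**Part 3.** Let $W$ be the span of the first-layer pre-activations that have zero bias, and let $d=\dim W$. Choose $d$ of them forming a basis. There is a nonempty open subset of $(-1,1)^V$ on which these $d$ forms are negative and the whole first layer is affine. The vertex outputs determine $x$ there, so the first layer is injective on this set. It therefore has at least $|V|$ neurons besides the $d$ that vanish. It remains to show that $d\ge\operatorname{vc}(\Gamma)$.

By Gaussian elimination, there is a set $S$ of $d$ vertices such that every nonzero form in $W$ has a nonzero coefficient in $S$. Suppose that an edge $uv$ avoids $S$. A first-layer pre-activation that vanishes on the whole subspace $\{x_u=x_v=0\}$ lies in $W$ and is supported on $\{u,v\}$, so it is zero. Hence the first layer is affine near a generic point $y$ of this subspace.

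For small $x$, the function $F_{uv}(x)=F_{uv}(y+x)$ is then an affine function plus a linear combination of ReLUs of linear functions. This makes $F_{uv}^\circ$ linear near the origin, contradicting (4). Thus $S$ is a vertex cover. ∎

## B Proof of Lemma 4.3

Let $\phi(y)=\operatorname{sign}\sin(\pi J\|y\|_2^2)$, with $J$ to be chosen, and put $\Phi=\phi\circ\Delta^N$ on $[0,1]^m$. We bound the integral of $\Phi$ first over segments and then over convex sets.

**Segments.** Every line has a unit-speed parametrization in which $\|y\|_2^2=s^2+b$. On either half-line, the intervals of constant sign of $\phi$ have length at most $J^{-1/2}$. The complete intervals between sign changes decrease in length away from $s=0$. An integral over a subinterval of a half-line consists of at most two end pieces and an alternating sum with monotone terms, so its absolute value is at most $3J^{-1/2}$. The integral of $\phi$ over any segment is therefore at most $\eta=6J^{-1/2}$ in absolute value.

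On each dyadic subcube of side $2^{-N}$, the map $\Delta^N$ is a similarity with ratio $2^N$. These subcubes cut a segment $I$ of length $\lambda$ into at most $m2^N\lambda+2m$ pieces. Hence
$$\Big|\int_I\Phi\Big|\le\eta m\,(\lambda+2^{1-N}).\tag{5}$$

**Convex sets.** Let $K\subset[0,1]^m$ be a convex body of volume $\nu$ and diameter $D$. Let $A$ be the $(m-1)$-dimensional volume of its projection along a diameter. Chord length in this direction is a concave function on the projection with maximum $D$, so $\nu\ge DA/m$. Since also $\nu\le D^m$, we have $A\le m\nu^{1-1/m}$. Integrating (5) over the chords gives
$$\Big|\int_K\Phi\Big|\le\eta m\big(\nu+2^{1-N}m\,\nu^{1-1/m}\big).\tag{6}$$

**Networks.** Let $f$ have at most $mN$ neurons. Prescribing the signs of its pre-activations and its output imposes, successively, affine inequalities on the input. The cube is thus partitioned into $P\le2^{mN+1}$ convex sets on which $\operatorname{sign}f$ is constant. Their volumes $\nu_i$ sum to 1, so by concavity
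$$\sum_i\nu_i^{1-1/m}\le P^{1/m}\le2^{N+1}.$$
Summing (6) over the closures of the sets of positive volume gives
$$\big|\mathbb E[\Phi\cdot\operatorname{sign}f]\big|\le\eta m(1+4m).$$
Choose $J$, depending only on $m$ and $\varepsilon$, so that the right side is at most $\varepsilon$. Then $\operatorname{sign}f$ agrees with $\Phi$ with probability at most $(1+\varepsilon)/2$.

Finally, the zero set of $\sin(\pi J\|y\|_2^2)$ has measure zero. A sufficiently accurate uniform approximation of this function by a finite network $\psi$ therefore satisfies $\operatorname{sign}\psi=\phi$ outside a subset of the cube of measure at most $\varepsilon/2$. The map $\Delta^N$ preserves the uniform distribution, so replacing $\Phi$ by $\operatorname{sign}(\psi\circ\Delta^N)$ changes the agreement probability by at most $\varepsilon/2$, for every $N$. ∎
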